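# The One Standard Error Rule for Parameter Recovery: When Does It Work, and What Must It Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The "one standard error rule" (1se rule) trades prediction accuracy for parsimony. We study what the trade achieves and whether a narrower band would do. We consider penalized least squares tuned by $K$-fold cross-validation (CV), with $K$ fixed and a suitable deterministic grid. The distribution is fixed, the model is correctly specified, and the noise has bounded conditional variance and a square with finite positive variance. The results are as follows. 1. For every convex penalty satisfying a Donsker condition, the penalty of the 1se fit converges to the least penalty that describes the regression function. If that value is positive, the fit stays below it with probability tending to one. For ridge and kernel ridge regression with bounded covariates, the parameter converges in norm without any spectral or smoothness condition. 2. Consider the penalty $\sum_j|\beta_j|^q$ on infinitely many predictors, bounded in the dual norm, and a band of $c_n$ standard errors with $c_n$ bounded. The parameter is recovered for every such distribution if and only if $\liminf c_n>0$ and $1<q\le2$. In particular, regular CV can fail even for ridge. For grouped penalties with a uniformly convex group norm, the condition on $q$ becomes Rademacher type 2 of the covariate space. 3. For these penalties, no tuning method can both recover the parameter for every distribution and guarantee a prediction regret rate faster than $n^{-1/2}$. Under type 2, the 1se rule attains this rate.

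**Keywords:** cross-validation; tuning parameter selection; parsimony; universal consistency; discrepancy principle; Rademacher type

## 1. Background

Software for regularized regression commonly reports two tuning parameters. One minimizes the CV error. The other comes from the 1se rule of Breiman et al. [1], which takes the simplest candidate within one standard error of the minimum (see also [2]).

Chen and Yang [3] asked whether the rule works. They proved that its variance formula is asymptotically relatively unbiased for procedures that converge faster than $n^{-1/4}$. In their simulations the rule usually selected variables better and often predicted worse than regular CV. The accuracy of CV standard errors is studied further in [4–6].

An accurate standard error, however, does not explain why one should move away from the minimum by that amount. This paper gives an explanation. In ridge regression and related problems, $n^{-1/2}$ is the smallest order of band width that recovers the parameter under every design.

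### 1.1. Regularization Methods

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$, with $Y=f(X)+\epsilon$. Write $\|\cdot\|_2$ for the $L_2(P_X)$ norm. Let $\mathcal G$ be a linear space of square-integrable functions, and let $J:\mathcal G\to[0,\infty)$ be convex with $J(0)=0$. For $\lambda>0$, define

$$\hat f_\lambda\in\operatorname*{argmin}_{g\in\mathcal G}\ \frac1n\sum_{i=1}^n(Y_i-g(X_i))^2+\lambda J(g),\qquad R(\lambda)=\|\hat f_\lambda-f\|_2^2. \tag{1}$$

We assume that minimizers exist and are chosen as measurable functions of the data they are fitted to. Ridge, Lasso, bridge regression [7], smoothing splines and kernel ridge regression all have this form. In a linear model we write $\hat f_\lambda=\langle\hat\beta_\lambda,\cdot\rangle$.

### 1.2. Tuning Parameter Selection

Split the data into folds $F_1,\dots,F_K$ of equal size. Let $\hat f_\lambda^{(-k)}$ be the estimator (1) computed without $F_k$, with the loss averaged over the observations used. Put

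$$CV_k(\lambda)=\frac Kn\sum_{i\in F_k}\big(Y_i-\hat f^{(-k)}_\lambda(X_i)\big)^2,\qquad CV(\lambda)=\frac1K\sum_{k=1}^KCV_k(\lambda).$$

Let $\lambda_{min}$ minimize $CV$ over a grid $\Lambda_n$. Let $SE$ be the sample standard deviation of $CV_1(\lambda_{min}),\dots,CV_K(\lambda_{min})$ divided by $\sqrt K$. For deterministic $c_n\ge0$, the *$c_n$-se rule* selects

$$\hat\lambda=\max\{\lambda\in\Lambda_n:\ CV(\lambda)\le CV(\lambda_{min})+c_nSE\} \tag{2}$$

and reports $\hat f=\hat f_{\hat\lambda}$. Regular CV is the case $c_n=0$, and the 1se rule is the case $c_n=1$.

Guarantees on the parameter under prediction-based tuning typically need spectral conditions. Examples are eigenvalues bounded away from zero for the Lasso [8], and polynomially decaying singular values in inverse problems [9,10]. Occasional very large errors in ill-posed problems are documented in [11]. For kernel ridge regression, convergence in the Hilbert norm is known for deterministic tuning [12] and for a Lepskii-type selector [13].

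### 1.3. Goal for the One Standard Error Rule

The rule is meant to return a model that predicts adequately and is no more complex than necessary. We ask three questions.

1. Is the selected model simpler than the truth, and does it converge to the truth in the norm being penalized?
2. Could another tuning method achieve this convergence at a smaller cost in prediction?
3. Could the band be narrower?

The closest earlier idea is Morozov's discrepancy principle (see [14]), which selects the simplest solution whose residual matches a known noise level. That level is estimated from repeated measurements in [15]. We borrow from this theory the step from a small residual and a small penalty to norm convergence. The 1se rule differs in that it compares out-of-sample errors with their own random minimum and then refits.

The requirement of being at least as simple as the truth goes back to Donoho [16]. Our second question is in the spirit of Yang's conflict between AIC and BIC [17]. Our counterexamples use directions that absorb noise without harming prediction, as in benign overfitting [18]. To our knowledge, the three questions have not been answered for the 1se rule.

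Section 2 states the results and illustrates the mechanism, and Section 3 concludes. Appendices A and B contain the proofs.

## 2. Theoretical Results on the One Standard Error Rule

### 2.1. Is the Selected Model Simpler Than the Truth?

We use three conditions.

**(A1)** $E(\epsilon\mid X)=0$, $E(\epsilon^2\mid X)\le\bar\sigma^2$ for a constant $\bar\sigma$, and $0<\operatorname{Var}(\epsilon^2)<\infty$.

**(A2)** $f\in\mathcal G$. For every $M$, the class $\mathcal G_M=\{g\in\mathcal G:J(g)\le M,\ \|g-f\|_2\le M\}$ has an envelope with finite fourth moment, and the losses $(y-g(x))^2$, $g\in\mathcal G_M$, form a Donsker class.

**(A3)** $K\ge2$ is fixed and $n$ runs through its multiples. The grid is deterministic, with $|\Lambda_n|=o(\sqrt n)$, $\min\Lambda_n\le1/n$ and $\max\Lambda_n\ge1$. Ratios of consecutive grid points are at most a constant $\rho$.

**Definition 1.** *The true complexity is*
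$$J^*=\lim_{\delta\downarrow0}\ \inf\{J(g):\|g-f\|_2\le\delta\}.$$
*The largest saving in complexity at accuracy $\delta>0$ is*
$$\Omega(\delta)=J^*-\inf\{J(g):\|g-f\|_2\le\delta\}.$$

Note that $J^*\le J(g)$ for every $g\in\mathcal G$ that equals $f$ almost surely.

**Theorem 1.** *Assume (A1)–(A3), $\liminf c_n>0$ and $c_n=o(\sqrt n)$. Then the $c_n$-se rule has the following properties.*

*(a) $J(\hat f)\to J^*$ in probability, and $\|\hat f-f\|_2^2\le(1+o_P(1))\,c_nSE=O_P(c_nn^{-1/2})$.*

*(b) If $J^*>0$, then $P\{J(\hat f)<J^*\}\to1$. More precisely,*
$$J^*-J(\hat f)=(1+o_P(1))\,\Omega(\|\hat f-f\|_2),\qquad \|\hat f-f\|_2^2\ge(\rho^{-2}-o_P(1))\,c_nSE .$$

Part (b) says that the fit achieves, to first order, the largest saving available to any function that predicts equally well.

**Remark 1.** Given (A1) and $f\in\mathcal G$, condition (A2) holds if each $\mathcal G_M$ is uniformly bounded and has a finite bracketing or uniform entropy integral, under the usual measurability conditions ([19], Sections 2.5 and 2.10). This covers smoothing splines and total variation penalties on $[0,1]$ with a design of full support. It also covers the Lasso with finitely many bounded predictors, however collinear, or with a bounded VC dictionary.

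**Remark 2.** Only the order of $SE$ is used. A standard error that is wrong by a constant factor, as observed in [3], does not affect the conclusions.

Now let $X$ take values in a Banach space $\mathbb X$, and let $f=\langle\beta,\cdot\rangle$ with $\beta\in\mathbb X^*$. The space $\mathbb X$ has *type 2* if there is a constant $T$ such that
$$E\Big\|\sum_i\xi_ix_i\Big\|^2\le T^2\sum_i\|x_i\|^2$$
for all finite families $(x_i)$, where the $\xi_i$ are independent random signs. Hilbert spaces have type 2. When $\mathbb X^*$ is uniformly convex, there is a unique $\beta^\dagger$ of least norm with $\langle\beta^\dagger,X\rangle=f(X)$ almost surely.

**Corollary 1.** *Let $\mathbb X$ be separable and of type 2, with $\mathbb X^*$ uniformly convex, and let $J(\beta)=\|\beta\|^q$ for some $q\ge1$. Assume that $X$ is bounded. If $\mathbb X$ is a Hilbert space, $E\|X\|^4<\infty$ suffices. Under (A1), (A3), $\liminf c_n>0$ and $c_n=o(\sqrt n)$,*
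$$\|\hat\beta_{\hat\lambda}-\beta^\dagger\|\to0\quad\text{in probability}.$$
*If $\beta^\dagger\ne0$, then also $P\{\|\hat\beta_{\hat\lambda}\|<\|\beta^\dagger\|\}\to1$.*

**Remark 3.** Take a bounded kernel with a separable Hilbert space containing $f$. Corollary 1 shows that kernel ridge regression with the 1se rule converges to the minimum norm version of $f$ in the Hilbert norm. It therefore converges uniformly on the whole domain, including regions that the design rarely visits.

Parsimony and root-$n$ risk together require a data-driven choice.

**Proposition 1.** *Consider ridge regression on $\ell_2$, over all distributions with $\|X\|\le1$, $\beta^\dagger\neq0$ and independent standard normal noise. No deterministic sequence $\lambda_n$ has both $P\{\|\hat\beta_{\lambda_n}\|<\|\beta^\dagger\|\}\to1$ and $R(\lambda_n)=O_P(n^{-1/2})$ for every such distribution.*

### 2.2. Can the Loss in Prediction Be Avoided?

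For the converse results we use the grouped bridge penalties

$$J(\beta)=\|\beta\|^q=\sum_{j=1}^\infty\|\beta_j\|^q,\qquad 1\le q<\infty. \tag{3}$$

Each group $\beta_j$ lies in the dual of a fixed separable Banach space $\mathbb B\neq\{0\}$, and $\mathbb B^*$ is assumed uniformly convex. The covariate space is $\mathbb X=\ell_{q'}(\mathbb B)$, where $1/q+1/q'=1$. For $q=1$ it is $c_0(\mathbb B)$, the null sequences with the supremum norm. Taking $\mathbb B=\mathbb R$ gives the Lasso ($q=1$), ridge ($q=2$) and the bridge penalties.

Let $\mathcal P$ be the set of distributions with $\|X\|\le1$ and $Y=\langle\beta,X\rangle+\epsilon$ for some $\beta\in\mathbb X^*$, where $\epsilon$ satisfies (A1).

**Definition 2.** *A data-dependent choice $\tilde\lambda>0$ is universally consistent if, for every distribution in $\mathcal P$, the distance from $\hat\beta_{\tilde\lambda}$ to the set of minimum norm representations of $f$ tends to zero in probability. Its regret is $R(\tilde\lambda)-\inf_{\lambda>0}R(\lambda)$.*

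Define
$$r_n=\sup E\Big\|\frac1n\sum_{i=1}^nU_i\Big\|.$$
The supremum is over i.i.d. symmetric $U_i$ that take finitely many values in the unit ball of $\mathbb X$ and involve finitely many groups. Lemma B1 shows that $r_n\asymp n^{-1/2}$ if $\mathbb X$ has type 2, and that $\sqrt n\,r_n\to\infty$ otherwise. It also shows that $r_n\ge n^{-1/q}$ for $q>2$, and that $r_n=1$ for $q=1$.

**Theorem 2.** *Take the penalty (3), assume (A3), and let $t_n>0$ satisfy $\liminf t_n/r_n=0$. Let $c_n=O(\sqrt n\,t_n)$. There are sample sizes $n_1<n_2<\cdots$ and one distribution in $\mathcal P$, with $\|\beta\|\le1$ and independent $N(0,1)$ noise, for which the following hold at $n=n_m$ with probability at least $1-2/m$.*

*(a) $R(\min\Lambda_n)\le(\log n)/n$.*

*(b) Every $\lambda>0$ satisfies $R(\lambda)>m\,t_n$ or $\|\hat\beta_\lambda\|>m$.*

*(c) The $c_n$-se rule has $\|\hat\beta_{\hat\lambda}\|>m$.*

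Thus the regularization path contains a fit with nearly parametric prediction risk, yet every fit with risk of order $t_n$ has a diverging norm. Since (b) covers all $\lambda$ at once, it applies to leave-one-out CV, information criteria and even a selector that knows $f$.

**Corollary 2.** *Take the penalty (3) and any universally consistent choice of $\lambda$. If $t_n>0$ and $\liminf t_n/r_n=0$, then for some distribution in $\mathcal P$ its regret is not $O_P(t_n)$.*

In particular, no universally consistent choice has a regret guarantee at a rate faster than $n^{-1/2}$. For the Lasso on $\mathcal P$, no such choice has a guarantee at any rate tending to zero.

### 2.3. How Wide Must the Band Be?

**Theorem 3.** *Take the penalty (3), assume (A3), and let $c_n\ge0$ be bounded. The $c_n$-se rule is universally consistent if and only if*
$$\liminf_{n\to\infty}c_n>0\qquad\text{and}\qquad\mathbb X\text{ has type 2}.$$
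*When $\mathbb B$ is a Hilbert space, in particular when $\mathbb B=\mathbb R$, the second condition is $1<q\le2$. When both conditions hold, the regret is $O_P(n^{-1/2})$ for every distribution in $\mathcal P$, and no universally consistent choice has a faster guaranteed rate.*

**Remark 4.** Under type 2, the order of the band is determined from both sides. A multiplier tending to zero, even along a subsequence, loses universal consistency. An unbounded multiplier with $\liminf c_n>0$ and $c_n=o(\sqrt n)$ loses the root-$n$ risk whenever $f\ne0$, by Theorem 1(b). The constant in front of $SE$ is not determined by these requirements.

**Remark 5.** The optimality in Theorem 3 concerns the rate that can be guaranteed over all of $\mathcal P$. The 1se rule pays order $n^{-1/2}$ at every distribution with $f\neq0$, while another selector may pay less at a given distribution. For instance, under type 2, Lemma A3 shows that $\lambda=n^{-1/2}$ is consistent with risk $o_P(n^{-1/2})$. For ridge, that choice lacks the parsimony property, by Proposition 1.

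### 2.4. An Illustrative Example

The following calculation shows where the order $n^{-1/2}$ comes from. It is not used in the proofs.

Consider ridge regression with one informative predictor and $N$ dummy variables for an irrelevant identifier. With probability $1/2$, $X=ae_0$ and $Y=a\theta+\epsilon$. Otherwise $X=e_I$, with $I$ uniform on $\{1,\dots,N\}$, and $Y=\epsilon$. When $N\gg n^2$, no identifier is repeated, with high probability.

Each observed identifier then receives the coefficient $\epsilon_i/(1+n\lambda)$. For $\lambda\ge1/n$, these coefficients contribute order $1/(n\lambda^2)$ to the squared norm. They have no effect on the CV errors, because an identifier in the validation fold never occurs in training.

CV therefore responds only to the informative coefficient, whose population shrinkage costs
$$\frac{a^2\theta^2}{2}\Big(\frac{2\lambda}{a^2+2\lambda}\Big)^2 .$$
This is at most $\lambda\theta^2/4$, with equality at $a^2=2\lambda$. A band of width $\tau$ thus admits penalties of order $\tau$, and for an unfavorable $a$ nothing of larger order. The dummy coefficients then have squared norm of order $1/(n\tau^2)$. This stays bounded exactly when $\tau$ is at least of order $n^{-1/2}$.

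## 3. Conclusions

For convex penalties under a Donsker condition, the 1se rule delivers the parsimony it was designed for. When the true complexity is positive, the fit is eventually simpler than the truth, and its complexity converges to the true value. For ridge regression with bounded covariates this gives parameter recovery under every design, which neither regular CV nor any band of smaller order provides. The worse prediction reported in [3] has a counterpart in Corollary 2: a selector that always recovers the parameter cannot guarantee a regret of smaller order.

The results have limits. They concern a fixed, correctly specified distribution, a fixed number of folds and a deterministic grid, and the convergence is not claimed to be uniform over distributions. The counterexamples are constructed for the purpose and fail along a subsequence of sample sizes. They do not contradict good behavior of regular CV or the Lasso under spectral and sparsity conditions. Classification losses, misspecified models and a converse for penalties outside the family (3) remain open.

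## Appendix A. Proofs of the Positive Results

### Appendix A.1. Three Lemmas

Write
$$D_k(\lambda)=CV_k(\lambda)-\frac Kn\sum_{i\in F_k}\epsilon_i^2,\qquad S_k(\lambda)=\frac Kn\sum_{i\in F_k}\big(\hat f_\lambda^{(-k)}(X_i)-f(X_i)\big)^2 .$$

**Lemma A1.** *Assume (A1) and (A3). The distribution may change with $n$, provided $\bar\sigma$ and the law of $\epsilon$ do not. There is $Z_n\ge0$ with $EZ_n\le K^2\bar\sigma^2|\Lambda_n|/n$ such that, for all $k$ and all $\lambda\in\Lambda_n$,*
$$\max\{-Z_n,\ S_k(\lambda)/2-2Z_n\}\le D_k(\lambda)\le2S_k(\lambda)+Z_n. \tag{A1}$$
*If $\max_k|D_k(\lambda^\circ)|=o_P(n^{-1/2})$ for some $\lambda^\circ\in\Lambda_n$, then $\max_k|D_k(\lambda_{min})|=o_P(n^{-1/2})$, and $n\,SE^2$ converges in law to $\operatorname{Var}(\epsilon^2)\chi^2_{K-1}/(K-1)$.*

For the population problem, let
$$\bar J(h)=\lim_{\delta\downarrow0}\inf\{J(g):g\in\mathcal G,\ \|g-h\|_2\le\delta\},\qquad h\in L_2(P_X).$$
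This function is convex and lower semicontinuous, with $\bar J\le J$ on $\mathcal G$, $\bar J(0)=0$ and $\bar J(f)=J^*$. Let $f_\lambda$ be the unique minimizer of $\|h-f\|_2^2+\lambda\bar J(h)$, and let $V(\lambda)$ be the minimum. Put
$$b(\lambda)=\|f_\lambda-f\|_2^2,\qquad Q_\lambda(g)=\|g-f\|_2^2+\lambda J(g).$$

**Lemma A2.** *Suppose $f\in\mathcal G$.*

*(i) $\inf_{\mathcal G}Q_\lambda=V(\lambda)$, and $Q_\lambda(g)\ge V(\lambda)+\|g-f_\lambda\|_2^2$ for all $g\in\mathcal G$.*

*(ii) $V(\lambda)\le\lambda J^*-b(\lambda)$ and $b(\lambda)\le\|f\|_2^2$. Moreover $b(\lambda)=o(\lambda)$ as $\lambda\to0$.*

*(iii) $b(\lambda)$ is nondecreasing and $b(\lambda)/\lambda^2$ is nonincreasing.*

*(iv) If $J^*>0$, then $b(\lambda)>0$ and $J^*-\bar J(f_\lambda)=\Omega(\sqrt{b(\lambda)})\ge2b(\lambda)/\lambda$. The function $\Omega$, with $\Omega(0)=0$, is concave and nondecreasing.*

**Lemma A3.** *Assume (A1) and (A2), with $K$ fixed, and put $s(\lambda)=n^{-1/2}+b(\lambda)$. Let $\hat g$ denote $\hat f_\lambda$ or any $\hat f_\lambda^{(-k)}$. Uniformly over $\lambda\ge n^{-1/2}$,*
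$$Q_\lambda(\hat g)-V(\lambda),\qquad \|\hat g-f\|_2^2-b(\lambda),\qquad D_k(\lambda)-b(\lambda)$$
*are all $o_P(1)\,s(\lambda)$.*

### Appendix A.2. Proof of Lemma A1

For $i\in F_k$ let $d_i=\hat f_\lambda^{(-k)}(X_i)-f(X_i)$. Put $T=\sum\epsilon_id_i/(\sum d_i^2)^{1/2}$, with $T=0$ if all $d_i$ vanish. Given the training data and the covariates in $F_k$, the $\epsilon_i$ are independent and centered. Hence $ET^2\le\bar\sigma^2$.

Let $Z_n$ be the maximum of $KT^2/n$ over $k$ and $\lambda\in\Lambda_n$. It has the stated mean bound. The identity $D_k=S_k-2T(KS_k/n)^{1/2}$ gives (A1).

Next, $\sum_kD_k(\lambda_{min})\le\sum_kD_k(\lambda^\circ)$, and each term on the left is at least $-Z_n=-o_P(n^{-1/2})$. So each term is $o_P(n^{-1/2})$. The limit of $n\,SE^2$ follows from the central limit theorem for the $K$ independent fold averages of $\epsilon_i^2$. ∎

### Appendix A.3. Proof of Lemma A2

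Strong convexity gives
$$\|h-f\|_2^2+\lambda\bar J(h)\ge V(\lambda)+\|h-f_\lambda\|_2^2\qquad\text{for all }h.$$
Together with the definition of $\bar J$, this proves (i).

Taking $h=f$ gives the first bound in (ii), which can be rewritten as
$$2b(\lambda)\le\lambda\,(J^*-\bar J(f_\lambda)). \tag{A2}$$
Taking $h=0$ gives the second. By (A2), $f_\lambda\to f$ as $\lambda\to0$. Lower semicontinuity gives $\liminf\bar J(f_\lambda)\ge J^*$, and then (A2) gives $b(\lambda)=o(\lambda)$.

For (iii), $u_\lambda=2(f-f_\lambda)/\lambda$ is a subgradient of $\bar J$ at $f_\lambda$. Monotonicity of subgradients gives $\langle u_\lambda-u_\mu,\mu u_\mu-\lambda u_\lambda\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$\big(\|u_\lambda\|_2-\|u_\mu\|_2\big)\big(\lambda\|u_\lambda\|_2-\mu\|u_\mu\|_2\big)\le0 .$$
For $\lambda<\mu$ this forces $\|u_\lambda\|_2\ge\|u_\mu\|_2$ and $\lambda\|u_\lambda\|_2\le\mu\|u_\mu\|_2$, which is (iii).

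For (iv), if $b(\lambda)=0$ then $f$ minimizes $\bar J$, so $J^*=0$. For $\delta>0$, the infimum defining $\Omega(\delta)$ equals $\inf\{\bar J(h):\|h-f\|_2\le\delta\}$. To see this, move $h$ slightly toward $f$ and approximate it from $\mathcal G$. The latter infimum is convex and nonincreasing in $\delta$. At $\delta^2=b(\lambda)$ it is attained by $f_\lambda$. Now apply (A2). ∎

### Appendix A.4. Proof of Lemma A3

Let $A$ be the full sample, a training set or a fold, and define
$$e_A(g)=\frac1{|A|}\sum_{i\in A}\big\{(Y_i-g(X_i))^2-\epsilon_i^2\big\}-\|g-f\|_2^2 .$$
Fix $M\ge\max\{J(f)+1,\ 2(1+\|f\|_2^2)^{1/2}\}$.

The second moment of the summand is at most $2E(g-f)^4+8\bar\sigma^2\|g-f\|_2^2$. By the envelope condition, this tends to zero uniformly on $\mathcal G_M$ as $\|g-f\|_2\to0$. The Donsker property therefore gives two bounds. The supremum of $|e_A|$ over $\mathcal G_M$ is $O_P(n^{-1/2})$. The supremum over the part where $\|g-f\|_2^2\le n^{-1/4}$ is $o_P(n^{-1/2})$. Hence
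$$\eta:=\max_A\sup_{g\in\mathcal G_M}\frac{|e_A(g)|}{n^{-1/2}+\|g-f\|_2^2}=o_P(1).$$

Work on the event $10\eta<1$. Fix $\lambda\ge n^{-1/2}$, write $s=s(\lambda)$, and let
$$\mathcal C=\{g\in\mathcal G:Q_\lambda(g)\le V(\lambda)+s\}.$$
For $g\in\mathcal C$, Lemma A2 gives
$$\|g-f\|_2^2\le2s+2b(\lambda)\le4s,\qquad \lambda J(g)\le\lambda J^*+n^{-1/2}.$$
Thus $\mathcal C\subset\mathcal G_M$, and $|e_A|\le5\eta s$ on $\mathcal C$.

We now use the standard localization by convexity (see [20]). Up to a constant, the objective minimized by $\hat g$ is $Q_\lambda+e_A$, and it is convex. Take $10\eta<\gamma<1$, and choose $g_0\in\mathcal G$ with $Q_\lambda(g_0)<V(\lambda)+(\gamma-10\eta)s$.

Suppose $Q_\lambda(\hat g)>V(\lambda)+\gamma s$. A finite convex function is continuous on lines, so some $g_1$ between $g_0$ and $\hat g$ has $Q_\lambda(g_1)=V(\lambda)+\gamma s$. By convexity, the empirical objective at $g_1$ is at most its value at $g_0$. Both points lie in $\mathcal C$, so $Q_\lambda(g_1)\le Q_\lambda(g_0)+10\eta s$. This is a contradiction.

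Letting $\gamma\downarrow10\eta$ gives $Q_\lambda(\hat g)-V(\lambda)\le10\eta s$. By Lemma A2(i), $\|\hat g-f_\lambda\|_2^2\le10\eta s$, and therefore
$$\big|\|\hat g-f\|_2^2-b(\lambda)\big|\le\big(10\eta+2\sqrt{10\eta}\big)s .$$
Finally,
$$D_k(\lambda)=\|\hat f_\lambda^{(-k)}-f\|_2^2+e_{F_k}(\hat f_\lambda^{(-k)}),$$
and $\hat f_\lambda^{(-k)}\in\mathcal C$. Since $\eta$ does not depend on $\lambda$, all bounds are uniform. ∎

### Appendix A.5. Proof of Theorem 1

Choose $\lambda^\circ\in\Lambda_n\cap[n^{-1/2},\rho n^{-1/2}]$. Lemma A2(ii) gives $b(\lambda^\circ)=o(n^{-1/2})$, so Lemma A3 gives $D_k(\lambda^\circ)=o_P(n^{-1/2})$.

By Lemma A1, the width $\tau=c_nSE$ satisfies
$$\tau=O_P(c_nn^{-1/2})=o_P(1),\qquad n^{-1/2}/\tau=O_P(1).$$
By Lemmas A1 and A3, uniformly over grid points $\lambda\ge n^{-1/2}$,
$$CV(\lambda)-CV(\lambda_{min})=(1+o_P(1))\,b(\lambda)+o_P(n^{-1/2}). \tag{A3}$$

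In particular, $\lambda^\circ$ lies in the band with probability tending to one, and then $\hat\lambda\ge n^{-1/2}$. Applying (A3) at $\hat\lambda$ gives $b(\hat\lambda)\le(1+o_P(1))\tau$. Hence $s(\hat\lambda)=O_P(\tau)$, and Lemma A3 yields
$$\|\hat f-f\|_2^2=b(\hat\lambda)+o_P(\tau),\qquad \hat\lambda\,\big(J(\hat f)-\bar J(f_{\hat\lambda})\big)=o_P(\tau). \tag{A4}$$
This proves the risk bound in (a).

If $J^*=0$, then $b\equiv0$ and $V\equiv0$. Lemma A3 gives $\hat\lambda J(\hat f)=o_P(n^{-1/2})$, so $J(\hat f)\to0$ in probability.

Now let $J^*>0$. Since $b(\max\Lambda_n)\ge b(1)>0$, with probability tending to one $\hat\lambda$ is not the largest grid point. The next grid point $\lambda^+\le\rho\hat\lambda$ then lies outside the band. By (A3) and Lemma A2(iii),
$$(1-o_P(1))\,\tau\le b(\lambda^+)\le\rho^2b(\hat\lambda).$$
Together with (A4), this gives the lower bound in (b), and it shows that $\|\hat f-f\|_2^2/b(\hat\lambda)\to1$.

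By Lemma A2(iv), $\hat\lambda(J^*-\bar J(f_{\hat\lambda}))\ge2b(\hat\lambda)$, which dominates the error term in (A4). Therefore
$$J^*-J(\hat f)=(1+o_P(1))\,\Omega\big(\sqrt{b(\hat\lambda)}\big),$$
and the right side is positive with probability tending to one.

For a concave nondecreasing $\Omega$ with $\Omega(0)=0$, the ratio $\Omega(\delta')/\Omega(\delta)$ lies between $1$ and $\delta'/\delta$. We may thus replace $\sqrt{b(\hat\lambda)}$ by $\|\hat f-f\|_2$, which proves (b). Since $\Omega(\delta)\to0$ as $\delta\to0$, we also obtain $J(\hat f)\to J^*$. ∎

### Appendix A.6. Proof of Corollary 1

In a separable space of type 2, every centered random vector with a finite second moment satisfies the central limit theorem [21]. Apply this to $X-EX$ and to $\epsilon X$. For $h$ in a bounded subset of $\mathbb X^*$, the functions $\langle h,X\rangle$ and $\epsilon\langle h,X\rangle$ then form Donsker classes.

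For bounded $X$, the squares $\langle h,X\rangle^2$ also form a Donsker class, and so do sums of these classes ([19], Section 2.10). In a Hilbert space with $E\|X\|^4<\infty$, the squares are handled by the central limit theorem for $X\otimes X$ in the Hilbert–Schmidt norm. Thus condition (A2) of Section 2.1 holds.

Let $\beta_l$ be bounded, with $\langle\beta_l,\cdot\rangle\to f$ in $L_2(P_X)$. The space $\mathbb X^*$ is reflexive, and every weak subsequential limit of $\beta_l$ represents $f$. Weak lower semicontinuity of the norm gives $J^*=\|\beta^\dagger\|^q$.

If also $\|\beta_l\|\to\|\beta^\dagger\|$, every such limit equals $\beta^\dagger$. In a uniformly convex space, weak convergence together with convergence of the norms implies norm convergence. Apply this along almost surely convergent subsequences in Theorem 1(a). The last claim is Theorem 1(b). ∎

### Appendix A.7. Proof of Proposition 1

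Take $X=e_1$ and $Y=1+\epsilon$, so that the fitted coefficient is $\bar Y/(1+\lambda_n)$. If $\liminf\sqrt n\lambda_n<\infty$, the probability that it exceeds $1$ does not tend to zero. If $\lambda_n\not\to0$, the risk does not tend to zero.

In the remaining case, choose increasing $n_m$ with $8^mn_m^{-1/2}\le\lambda_{n_m}\le2^{-m}$. Let $X=(2^m\lambda_{n_m})^{1/2}e_m$ with probability $2^{-m}$, and let $\beta_m=2^{-m}$. At $\lambda=\lambda_{n_m}$, the population fit halves the $m$-th coefficient. Hence
$$b(\lambda_{n_m})\ge4^{-m-1}\lambda_{n_m}\ge2^{m-2}n_m^{-1/2}.$$
By Lemma A3, $R(\lambda_n)$ is not $O_P(n^{-1/2})$. ∎

## Appendix B. Proofs of the Converse Results

### Appendix B.1. Two Lemmas

**Lemma B1.** *We have $(3n)^{-1/2}\le r_n\le1$, and $nr_n\le\lceil n/l\rceil\,lr_l$ for $l\le n$. If $\mathbb X$ has type 2, then $r_n=O(n^{-1/2})$. Otherwise $\sqrt n\,r_n\to\infty$. Also $r_n\ge n^{-1/q}$ for $q>2$, and $r_n=1$ for $q=1$.*

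**Lemma B2.** *Fix $l\le n$ and $\mu\in(0,1)$. There is a random vector $W$ with $\|W\|\le1$, taking finitely many values and involving finitely many groups, with the following properties.*

*(i) $E\langle\beta,W\rangle^2\le\mu\|\beta\|^2$ for all $\beta$.*

*(ii) With probability at least $1-1/n$, independent copies $W_1,\dots,W_n$ satisfy*
$$\Big\|\sum_{i=1}^nz_iW_i\Big\|\ge\frac{lr_l}{8}$$
*simultaneously for all $z\in\mathbb R^n$ with at least $l$ entries of absolute value at least $1/2$.*

### Appendix B.2. Proof of Lemma B1

The lower bound is Khintchine's inequality for random signs times one unit vector. For each law of $U$, the quantity $E\|\sum_{i\le n}U_i\|$ is nondecreasing and subadditive in $n$. This gives the second claim. The bound under type 2 follows by conditioning on the $U_i$ up to sign.

Suppose type 2 fails, and fix $L$. By Kahane's inequality ([22], Theorem 4.7) and density, there are finitely many nonzero $x_j$, each involving finitely many groups, with
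$$\sum_j\|x_j\|^2=1,\qquad E\Big\|\sum_j\xi_jx_j\Big\|\ge L.$$
Let $U=\pm x_j/\|x_j\|$, each with probability $\|x_j\|^2/2$. Then $n^{-1/2}\sum_iU_i$ converges in law to $\sum_j\gamma_jx_j$, where the $\gamma_j$ are independent standard normal variables. The lemmas of Fatou and Jensen give $\liminf\sqrt n\,r_n\ge\sqrt{2/\pi}\,L$.

Finally, fix a unit vector $u\in\mathbb B$. For $q>2$, let $U$ place $\pm u$ in one of $N$ groups chosen uniformly. For $q=1$, let $U$ place independent random signs times $u$ in each of $N$ groups. Letting $N\to\infty$ gives the last two claims. ∎

### Appendix B.3. Proof of Lemma B2

First let $q>1$. Choose $U$ with $E\|\sum_{i\le l}U_i\|\ge lr_l/2$. Place independent copies $U^{(1)},\dots,U^{(N)}$ on disjoint sets of groups, and put
$$W=N^{-1/q'}(U^{(1)},\dots,U^{(N)}).$$
Let $\beta^{(h)}$ be the part of $\beta$ on the $h$-th set. The copies are centered and independent, so
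$$E\langle\beta,W\rangle^2\le N^{-2/q'}\sum_{h\le N}\|\beta^{(h)}\|^2\le N^{-\min(1,2/q')}\|\beta\|^2 .$$
This gives (i) for large $N$.

The tuples $(U_1^{(h)},\dots,U_n^{(h)})$, $h\le N$, are i.i.d. and take finitely many values. For large $N$, with probability at least $1-1/n$, every value has a frequency of at least half its probability. On this event, for all $z$,
$$\Big\|\sum_iz_iW_i\Big\|\ge\Big(\tfrac12E\Big\|\sum_iz_iU_i\Big\|^{q'}\Big)^{1/q'}\ge\tfrac12E\Big\|\sum_iz_iU_i\Big\| .$$
The last expectation is convex and even in each $z_i$, hence nondecreasing in each $|z_i|$. For $z$ as in (ii) it is therefore at least $lr_l/4$.

Now let $q=1$. Put $W=(\zeta_1u,\dots,\zeta_Nu)$, where $u\in\mathbb B$ is a unit vector and the $\zeta_h$ are independent, equal to $\pm1$ with probability $\mu/2$ each and to $0$ otherwise. Then (i) is immediate. For large $N$, with probability at least $1-1/n$, every pattern in $\{\pm1\}^n$ occurs in some group. On that event $\|\sum_iz_iW_i\|=\sum_i|z_i|\ge l/2$. ∎

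### Appendix B.4. Proof of Theorem 2

Let $\mathcal N$ be an infinite set of sample sizes along which $t_n/r_n\to0$. Put
$$v_n=\max\{t_n,|\Lambda_n|/n\},\qquad w_n=(v_nr_n)^{1/2}.$$
Along $\mathcal N$, Lemma B1 gives
$$v_n=o(w_n),\qquad w_n=o(r_n),\qquad nw_n\to\infty. \tag{B1}$$

**The distribution.** Fix $u\in\mathbb B$ and $u^*\in\mathbb B^*$ with $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$. We proceed in stages $m=1,2,\dots$. Stage $m$ uses one new group, called its signal block, and finitely many further new groups, called its nuisance block. With $n_0=1$, put
$$\pi_m=2^{-m-2}/n_{m-1},\qquad\theta_m=2^{-m}.$$

With probability $\pi_m$, $X$ equals $a_mu$ on the signal block and vanishes elsewhere. With probability $\pi_m$, it equals $W^{[m]}/(2m)$ on the nuisance block and vanishes elsewhere. All remaining probability is placed on $X=0$. The parameter $\beta$ equals $\theta_mu^*$ on the signal block of stage $m$ and vanishes on the nuisance blocks. Thus $\|\beta\|\le1$. The noise is independent $N(0,1)$.

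The penalty is a sum over groups, and each observation involves at most one block. Hence (1) splits into one problem per block, and the fit vanishes on blocks without observations.

Suppose the earlier stages are fixed. Write $\pi=\pi_m$ and $\theta=\theta_m$. For a candidate sample size $n\in\mathcal N$, write $w=w_n$ and $\lambda_1=\min\Lambda_n$, and set
$$a=\Big(\frac{w}{\pi\theta^2}\Big)^{1/2},\qquad l=\lceil\pi n/4\rceil,\qquad \lambda_0=8w(2/\theta)^q .$$
For large $n$ we have $a\le1$. Take $a_m=a$, and take $W^{[m]}=W$ from Lemma B2 with $\mu=\lambda_1^2/n$.

In Steps 1–4 the later stages are omitted and their mass is placed on $X=0$. Limits are taken as $n\to\infty$ in $\mathcal N$, with $m$ fixed.

**Step 1: large penalties lose the signal.** The following hold with probability tending to one. In the full sample, each training set and each fold, the fraction of observations in the signal block lies in $[\pi/2,2\pi]$. Their mean response satisfies $|\bar Y|\le2a\theta$, because $n\pi a^2\theta^2=nw\to\infty$.

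For a full or training fit, let $\vartheta$ be the fitted signal group applied to $u$. Comparing with the value zero on this block gives
$$\lambda|\vartheta|^q\le2\pi\max_{x\in\mathbb R}(2\bar Yx-x^2)=2\pi\bar Y^2\le8w .$$
So $|\vartheta|\le\theta/2$ for every $\lambda\ge\lambda_0$. It follows that
$$R(\lambda)\ge w/4\quad\text{and}\quad S_k(\lambda)\ge w/8\qquad\text{for all }\lambda\ge\lambda_0\text{ and all }k. \tag{B2}$$

**Step 2: small penalties inflate the norm.** Generate a copy $W_i$ of $W$ for every $i\le n$, used only if observation $i$ falls in the nuisance block. With probability tending to one, the event in Lemma B2(ii) holds, and at least $l$ nuisance observations have $|\epsilon_i|\ge1$.

On this event, let $\hat\alpha$ be the nuisance part of $\hat\beta_\lambda$, and suppose $\|\hat\alpha\|\le m$. Put $z_i=\epsilon_i-\langle\hat\alpha,W_i\rangle/(2m)$ for nuisance observations, and $z_i=0$ for the others. At least $l$ of the $z_i$ satisfy $|z_i|\ge1/2$.

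In a unit direction $h$ on this block, the derivative of the loss is $-\langle h,\sum_iz_iW_i\rangle/(nm)$. The one-sided derivative of the penalty term is at most $\lambda qm^{q-1}$. Optimality of $\hat\alpha$, Lemma B2 and Lemma B1 give
$$nqm^q\lambda\ \ge\ \Big\|\sum_iz_iW_i\Big\|\ \ge\ \frac{lr_l}8\ \ge\ \frac{\pi nr_n}{40}.$$
By (B1), $\lambda_0=o(r_n)$, so for large $n$ this is impossible when $\lambda<\lambda_0$. Therefore
$$\|\hat\beta_\lambda\|>m\qquad\text{for all }\lambda<\lambda_0. \tag{B3}$$

**Step 3: the smallest penalty predicts well.** Consider a full or training fit at $\lambda_1$.

On the current nuisance block, comparison with zero gives $\lambda_1\|\hat\alpha\|^q\le2$ with probability tending to one. Then $\|\hat\alpha\|^2\le4/\lambda_1^2$. By Lemma B2(i), this block contributes at most $\mu/\lambda_1^2=1/n$ to the risk.

On the other blocks, $X$ takes a number of values that does not depend on $n$, and each value has a fixed probability. Let $d$ be the vector of prediction errors at the observations in these blocks. Let $\Pi$ be the projection onto vectors that are constant on each value of $X$. Let $|\cdot|$ be the Euclidean norm divided by the square root of the number of observations used in the fit. Comparison with the true parameter on these blocks gives
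$$|d|^2\le2|\Pi\epsilon|\,|d|+\lambda_1,$$
so $|d|^2\le4|\Pi\epsilon|^2+2\lambda_1=O_P(1/n)$.

With probability tending to one, each value has a frequency of at least half its probability. Hence the risk of each fit at $\lambda_1$ is $O_P(1/n)$. Markov's inequality, applied given the training data, yields $S_k(\lambda_1)=O_P(1/n)$.

**Step 4: the band excludes the large penalties.** By Step 3 and Lemma A1,
$$D_k(\lambda_1)=O_P(|\Lambda_n|/n),$$
which is both $o_P(n^{-1/2})$ and $o_P(w)$. Lemma A1 then gives $SE=O_P(n^{-1/2})$, so $c_nSE=O_P(t_n)=o_P(w)$.

By (B2) and Lemma A1, uniformly over grid points $\lambda\ge\lambda_0$,
$$CV(\lambda)-CV(\lambda_{min})\ge CV(\lambda)-CV(\lambda_1)\ge w/16-o_P(w).$$
Thus $\hat\lambda<\lambda_0$ with probability tending to one, and (B3) applies to it.

**Step 5: assembling the stages.** Choose $n_m\in\mathcal N$, with $n_m>\max\{n_{m-1},8\}$, so large that $a\le1$, $w/4>mt_n$, and the following hold together with probability at least $1-1/m$:
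$$\text{(B2)},\qquad\text{(B3)},\qquad\hat\lambda<\lambda_0,\qquad R(\lambda_1)\le(\log n)/(2n).$$
This completes stage $m$.

In the final distribution, the stages after $m$ have total probability at most $2^{-m-1}/n_m\le1/(mn_m)$. So a sample of size $n_m$ can be coupled to the sample above and agree with it with probability at least $1-1/m$. When the samples agree, the fits agree and vanish on the later blocks. Since $|f|\le1$, these blocks add at most $1/n_m$ to each risk. Statements (a)–(c) follow. ∎

### Appendix B.5. Proofs of Corollary 2 and Theorem 3

For Corollary 2, apply Theorem 2 with $t_n'=\max\{t_n,(\log n)/n\}$, $c_n=0$ and any grid satisfying condition (A3) of Section 2.1. Parts (a) and (b) use only the full sample, so their proof does not require $K$ to divide $n$. By Lemma B1, $\liminf t_n'/r_n=0$.

Under the resulting distribution, a universally consistent choice has $\|\hat\beta_{\tilde\lambda}\|\le2$ with probability tending to one. By (a) and (b), its regret at $n=n_m$ exceeds $(m-1)t_n'$ with probability tending to one.

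For Theorem 3, suppose first that $\mathbb X$ has type 2 and $\liminf c_n>0$. Lemma B1 forces $q>1$, so $\mathbb X^*=\ell_q(\mathbb B^*)$ is uniformly convex [23]. Corollary 1 gives universal consistency, and Theorem 1(a) gives the regret bound. Corollary 2 shows that no faster rate can be guaranteed.

Conversely, if $\liminf c_n=0$, take $t_n=(c_n+1/n)/\sqrt n$. If $\mathbb X$ does not have type 2, take $t_n=n^{-1/2}$. In both cases $c_n=O(\sqrt n\,t_n)$, and Lemma B1 gives $\liminf t_n/r_n=0$. Theorem 2(c) then provides a distribution under which $\|\hat\beta_{\hat\lambda}\|\to\infty$ in probability along a subsequence.

Finally, for a Hilbert space $\mathbb B$, the space $\ell_{q'}(\mathbb B)$ has type 2 when $2\le q'<\infty$ ([22], Section 9.2). Lemma B1 excludes $q=1$ and $q>2$. ∎

## References

1. Breiman, L.; Friedman, J.H.; Olshen, R.A.; Stone, C.J. *Classification and Regression Trees*; Wadsworth: Belmont, CA, USA, 1984.
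2. Hastie, T.; Tibshirani, R.; Friedman, J. *The Elements of Statistical Learning*, 2nd ed.; Springer: New York, NY, USA, 2009.
3. Chen, Y.; Yang, Y. The one standard error rule for model selection: Does it work? *Stats* **2021**, *4*, 868–892.
4. Bayle, P.; Bayle, A.; Janson, L.; Mackey, L. Cross-validation confidence intervals for test error. *arXiv* **2020**, arXiv:2007.12671.
5. Austern, M.; Zhou, W. Asymptotics of cross-validation. *arXiv* **2020**, arXiv:2001.11111.
6. Du, H.; Liu, Z.; Li, X.; Guo, B. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. *arXiv* **2026**, arXiv:2612.42377.
7. Frank, I.E.; Friedman, J.H. A statistical view of some chemometrics regression tools. *Technometrics* **1993**, *35*, 109–135.
8. Chetverikov, D.; Liao, Z.; Chernozhukov, V. On cross-validated Lasso in high dimensions. *Ann. Stat.* **2021**, *49*, 1300–1317.
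9. Li, H.; Werner, F. Empirical risk minimization as parameter choice rule for general linear regularization methods. *arXiv* **2017**, arXiv:1703.07809.
10. Jahn, T.; Kirilin, M. Convergence of generalized cross-validation with applications to ill-posed integral equations. *arXiv* **2025**, arXiv:2506.14558.
11. Lucka, F.; Proksch, K.; Brune, C.; Bissantz, N.; Burger, M.; Dette, H.; Wübbeling, F. Risk estimators for choosing regularization parameters in ill-posed problems: Properties and limitations. *arXiv* **2017**, arXiv:1701.04970.
12. Smale, S.; Zhou, D.-X. Learning theory estimates via integral operators and their approximations. *Constr. Approx.* **2007**, *26*, 153–172.
13. Blanchard, G.; Mathé, P.; Mücke, N. Lepskii principle in supervised learning. *arXiv* **2019**, arXiv:1905.10764.
14. Engl, H.W.; Hanke, M.; Neubauer, A. *Regularization of Inverse Problems*; Kluwer: Dordrecht, The Netherlands, 1996.
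15. Harrach, B.; Jahn, T.; Potthast, R. Beyond the Bakushinskii veto: Regularising linear inverse problems without knowing the noise distribution. *Numer. Math.* **2020**, *145*, 581–603.
16. Donoho, D.L. De-noising by soft-thresholding. *IEEE Trans. Inf. Theory* **1995**, *41*, 613–627.
17. Yang, Y. Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **2005**, *92*, 937–950.
18. Bartlett, P.L.; Long, P.M.; Lugosi, G.; Tsigler, A. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* **2020**, *117*, 30063–30070.
19. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
20. van de Geer, S. M-estimation using penalties or sieves. *J. Stat. Plan. Inference* **2002**, *108*, 55–69.
21. Hoffmann-Jørgensen, J.; Pisier, G. The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.* **1976**, *4*, 587–599.
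22. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
23. Day, M.M. Some more uniformly convex spaces. *Bull. Am. Math. Soc.* **1941**, *47*, 504–507.
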